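# Bounding the Coefficients of Projection Inequalities for Hub Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inequalities obtained by projecting out the flow variables in the uncapacitated hub location problem with single assignment (UHL). We ask what fraction of the linear programming bound remains if we keep only the inequalities whose nonzero arc coefficients are within a factor $\Delta$ of each other. Suppose that costs are nonnegative and that routing costs satisfy the triangle inequality but may be asymmetric. Then the worst-case fraction on $n$ nodes is $\Delta/n$ up to logarithmic factors for $\Delta\le n$, and it tends to $1-1/c$ for $\Delta=\lfloor n^c\rfloor$ with $c\ge1$ fixed. If routing costs are also symmetric and access links cost at least as much per unit as backbone arcs, the worst-case fraction over all $n$ is $1-\Theta(1/\log\Delta)$ for the hub location linearization. The multicommodity linearization has the same linear programming bound but no such guarantee. Finally, for every positive traffic matrix, we give facet defining projection inequalities whose coefficient ratio is exponential in $n$.

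**Keywords:** hub location; projection; dicut inequalities; worst-case analysis; polyhedral analysis

## 1. INTRODUCTION

This article is about linear relaxations of the Uncapacitated Hub Location Problem with Single Assignment (UHL). We use the notation of Labbé and Yaman [11]. There is a set $I$ of $n$ nodes, and $A$ is the set of arcs between distinct nodes. A commodity $k\in K$ is an ordered pair $(o(k),d(k))$ of distinct nodes with traffic $t^k=t_{o(k)d(k)}\ge0$.

Assigning node $i$ to a hub at $j$ costs $F_{ij}\ge0$, and opening a hub at $i$ costs $F_{ii}\ge0$. A unit of traffic on the backbone arc $(j,l)$ costs $R_{jl}\ge0$. Throughout, $R$ satisfies the triangle inequality and $R_{jj}=0$. With assignment variables $x$ and arc traffic variables $z$, the problem is to minimize $Fx+Rz$ subject to the integrality of $x$ and

$$\sum_{j\in I}x_{ij}=1\quad\forall i\in I,\qquad 0\le x_{ij}\le x_{jj}\quad\forall i,j\in I,\tag{1}$$

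$$z_{jl}\ge\sum_{k\in K}t^kx_{o(k)j}x_{d(k)l}\quad\forall (j,l)\in A.\tag{2}$$

Constraints (2) can be linearized with $O(n^4)$ flow variables. Labbé and Yaman [11] project these variables out of two linearizations that have the same linear programming bound. They show that, in the dicut inequalities of the first projection, the cut sets of each commodity can be taken to form a chain. For the second projection, they find all extreme rays of the cone for one commodity and some for several commodities (see also Labbé et al. [12]). All the rays they find are 0-1 vectors.

We ask how long the chains, and how large the coefficients, must be to retain most of the bound. The question also has a numerical side, as branch and cut codes commonly discard cuts whose coefficients differ too much in size (see Cornuéjols et al. [5]).

For general costs, coefficients up to $n^c$, with $c\ge1$ fixed, retain a worst-case fraction that tends to exactly $1-1/c$. So no coefficient bound polynomial in $n$ and $1/\varepsilon$ guarantees relative error $\varepsilon$. The 0-1 rays, taken all together, may retain only a fraction $O(\log^2n/n)$. For the usual costs based on symmetric distances, coefficients of size $2^{\Theta(1/\varepsilon)}$ are sufficient for every $n$ and necessary in the worst case. This last guarantee holds for only one of the two projections.

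We measure strength by worst-case ratios, as Goemans [10] does for the traveling salesman problem. Faenza et al. [8] study a related restriction, bounded pitch, for the minimum knapsack problem. Costa et al. [6] compare Benders, metric, and cutset inequalities in network design. De Loera and Onn [7] prove that $r\times c\times3$ transportation polytopes with given line sums represent all rational polytopes. Their result leads one to expect large coefficients in an exact projection, but it does not measure the loss from omitting them. We know of no earlier bound on this loss as a function of the coefficient size.

Section 2 recalls the projections and defines the restricted bounds. Section 3 treats general costs. Section 4 treats metric costs and compares the two projections. Section 5 gives facets with large coefficients.

## 2. THE TWO PROJECTIONS AND THEIR RESTRICTIONS

Let $x$ satisfy (1). A *plan* for commodity $k$ is a nonnegative matrix $X^k$ on $I\times I$ with row sums $x_{o(k)j}$ and column sums $x_{d(k)l}$. The hub location linearization of Skorin-Kapov et al. [16] replaces (2) by $z_{jl}\ge\sum_kt^kX^k_{jl}$, where the $X^k$ are plans.

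Let $T^k(x)$ be the minimum of $RX^k$ over all plans, and let $T(x)=\sum_kt^kT^k(x)$. The linear programming bound $LP$ is the minimum of $Fx+T(x)$ over (1). We write $OPT$ for the integer optimum. By the triangle inequality, $T^k(x)$ is also the value of a transshipment problem. Duality then gives $\phi^k\in\mathbb R^I$ with

$$\phi^k_j-\phi^k_l\le R_{jl}\quad\forall j,l\in I,\qquad T^k(x)=\sum_{j\in I}\phi^k_j(x_{o(k)j}-x_{d(k)j}).\tag{3}$$

The *projection inequalities* of this linearization [11] are

$$\beta z\ge\sum_{k\in K}t^k\sum_{j\in I}(\alpha^k_jx_{o(k)j}-\sigma^k_jx_{d(k)j}),\tag{4}$$

where $\beta\ge0$, $\beta_{jj}=0$, and $\alpha^k_j-\sigma^k_l\le\beta_{jl}$ for all $k,j,l$. We allow $\alpha$ and $\sigma$ to be negative, since adding the same constant to $\alpha^k$ and $\sigma^k$ has no effect under (1). For any choice of plans,

$$\text{the right-hand side of (4) is at most }\sum_{k\in K}t^k\beta X^k.\tag{5}$$

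In particular, inequalities with $\beta=0$ follow from (1), and we ignore them.

Projecting the multicommodity flow linearization gives the inequalities (4) with $\alpha=\sigma$. Among these are the *dicut inequalities* (Rardin and Wolsey [15]; see also [11]). To obtain one, choose for each $k$ a collection $\Gamma^k$ of subsets of $I$, with repetitions allowed, and put

$$\alpha^k_j=\sigma^k_j=|\{S\in\Gamma^k:j\in S\}|,\qquad \beta_{jl}=\max_{k\in K}|\{S\in\Gamma^k:j\in S,\ l\notin S\}|.$$

The *dynamism* of (4) is the largest entry of $\beta$ divided by its smallest positive entry. For an integer $\Delta\ge1$, we define three bounds. Each is the minimum of $Fx+Rz$ subject to (1), $z\ge0$, and a family of inequalities:

- $D_\Delta$ uses the dicut inequalities with $|\Gamma^k|\le\Delta$ for all $k$.
- $M_\Delta$ uses the inequalities (4) with $\alpha=\sigma$ and dynamism at most $\Delta$.
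- $H_\Delta$ uses all inequalities (4) with dynamism at most $\Delta$.

Thus $D_\Delta\le M_\Delta\le H_\Delta\le LP\le OPT$. An inequality of dynamism at most $\Delta$ can be scaled so that all entries of $\beta$ lie in $\{0\}\cup[1,\Delta]$. We then call it *normalized*.

Our guarantees come from adding inequalities that each account for one range of distances. Such averaging over scales is a standard device in metric embeddings (see, e.g., Fakcharoenphol et al. [9]). We use the identity

$$\int_0^r\min\{r,Q\delta\}\,\frac{d\delta}{\delta}=r(1+\ln Q)\qquad(r\ge0,\ Q\ge1).\tag{6}$$

## 3. GENERAL COSTS

### 3.1. A Guarantee for Dicut Inequalities

**Proposition 1.** *Let $u\ge1$ and $W\ge2$ be integers and let $\kappa=\lceil nuW/\Delta\rceil$. Then*

$$D_\Delta\ge\frac1\kappa\cdot\frac{u}{u+1}\cdot\frac{\ln W}{1+\ln(nW)}\cdot LP.$$

**Proof.** Let $(x,z)$ be feasible for $D_\Delta$. Write $\phi^k$ as a constant plus $\sum_{S\in\mathcal S^k}g^k_S\chi^S$. Here $\mathcal S^k$ is the chain of its at most $n-1$ proper upper level sets, $\chi^S$ is the incidence vector of $S$, and $g^k_S>0$. Put $e^k(S)=\sum_{j\in S}(x_{o(k)j}-x_{d(k)j})$ and delete from $\mathcal S^k$ the sets with $e^k(S)<0$. By (3),

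$$\sum_{S\in\mathcal S^k}g^k_Se^k(S)\ge T^k(x),\qquad\sum_{S\in\mathcal S^k:\,j\in S,\,l\notin S}g^k_S\le(\phi^k_j-\phi^k_l)^+\le R_{jl}.\tag{7}$$

Fix $\delta>0$. Let $\Gamma^k$ contain $\lceil ug^k_S/\delta\rceil$ copies of each $S\in\mathcal S^k$ with $\delta\le g^k_S\le W\delta$. Then $|\Gamma^k|\le nuW$, so $\Gamma^k$ splits into $\kappa$ collections of size at most $\Delta$. The $\kappa$ resulting dicut inequalities have arc coefficients no larger than those given by the full collections. Adding them shows that $(x,\kappa z)$ satisfies the dicut inequality of the full collections.

Multiply that inequality by $\delta/u$. Each selected set now has weight between $g^k_S$ and $(1+1/u)g^k_S$. By (7), an arc with $R_{jl}<\delta$ leaves no selected set. Hence

$$\kappa\Big(1+\frac1u\Big)\sum_{(j,l):\,R_{jl}\ge\delta}\min\{R_{jl},nW\delta\}\,z_{jl}\ \ge\ \sum_{k\in K}t^k\sum_{S\in\mathcal S^k:\,\delta\le g^k_S\le W\delta}g^k_Se^k(S).$$

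Integrate over $\delta>0$ with respect to $d\delta/\delta$. Each set is selected on an interval of measure $\ln W$. So (6) and (7) give

$$\kappa(1+1/u)(1+\ln(nW))\,Rz\ge T(x)\ln W.$$

The result follows since $Fx\ge0$. ∎

### 3.2. From Shortest Paths to Hub Location

We describe our worst-case instances in terms of shortest paths. A *path system* consists of:

- a directed multigraph $G$ without isolated vertices, with a source and a distinct sink reachable from it;
- a set $E$ of at least two *resources*, with lengths $\ell\in\mathbb R^E_+$;
- a set $P$ of *users*, where user $p$ has a weight $w_p>0$ and an injective map $\pi_p$ from the arcs of $G$ to $E$.

For $b\in\mathbb R^E_+$, let $\operatorname{dist}_p(b)$ be the distance from source to sink when each arc $g$ has length $b_{\pi_p(g)}$. The *value* of the system is $v^*=\sum_pw_p\operatorname{dist}_p(\ell)$.

The next proof combines three known devices. The first is the network of Beneš [3]. For $N\ge2$ a power of two, this is a digraph of size $O(N\log N)$ with $N$ inputs and $N$ outputs, in which every bijection from inputs to outputs is realized by vertex-disjoint paths. The second is the transformation of a capacitated flow problem into a transportation problem (see Ahuja et al. [1]). The third is the use of pairwise constraints to force a fractional point, as in Průša and Werner [14].

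**Proposition 2.** *Suppose that a path system and a vector $y\in\mathbb R^E_+$ satisfy*

$$\sum_{p\in P}w_p\min\{\Delta,\operatorname{dist}_p(b)\}\le by\qquad\forall b\in(\{0\}\cup[1,\Delta])^E.\tag{8}$$

*Then there is a UHL instance with $O(|E|\log|E|+|P|)$ nodes such that $LP=OPT=v^*$ and $H_\Delta\le\ell y$.*

**Proof.** (A common digraph) Take the vertices of $G$ and two Beneš networks with between $|E|$ and $2|E|$ inputs. For each arc $g$ of $G$, join the tail of $g$ to an input of the first network, and join an output of the second network to the head of $g$. Represent each resource by an arc from an output of the first network to an input of the second. Use each input and output at most once, and call the resulting digraph $G'$.

For each user $p$, the digraph $G'$ contains a subdivision $G'_p$ of $G$ in which the path replacing $g$ has $\pi_p(g)$ as its only resource arc. Extend $\ell$ by zero to the other arcs of $G'$. Number the $\nu=O(|E|\log|E|)$ arcs of $G'$ modulo $\nu$. Fix an arc $a_0$ leaving the source. Let $\psi(a_0)$ be the sink, and let $\psi(a)=\operatorname{tail}(a)$ for $a\ne a_0$.

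(The instance) The nodes are *sites* and *clients*. The sites are the vertices of $G'$, a node $*$, and six nodes $a^+,a^-,a^1,a^2,a^3,a^4$ for each arc $a$ of $G'$. The clients are the users and five nodes $c_0,\dots,c_4$. The following assignments are *allowed*:

- each site to itself, and each client to $*$;
- user $p$ to $a^+$ for $a\in G'_p$, and to $a^-$ for $a\notin G'_p$;
- $c_0$ to any vertex of $G'$, and $c_i$ to any $a^i$ for $i=1,\dots,4$.

These assignments cost zero, except that $F_{c_0*}=v^*$. For each $a$, we allow the backbone arc $(a^+,\operatorname{head}(a))$ at cost $\ell_a$ and the following backbone arcs at cost zero:

$$(a^\pm,\operatorname{tail}(a)),\ \ (a^\pm,a^2),\ \ (a^1,a^2),\ \ (a^3,a^2),\ \ (a^3,a^4),\ \ (a^1,(a+1)^4),\ \ (a^1,\psi(a)).$$

All other assignments and backbone arcs are *forbidden* and cost $\Lambda\ge\max_a\ell_a$. No two allowed arcs are consecutive, so the triangle inequality holds.

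For each user $p$, commodity $(p,c_0)$ has traffic $\nu w_p$. The *auxiliary* commodities $(p,c_2)$, $(c_1,c_2)$, $(c_3,c_2)$, $(c_3,c_4)$, $(c_1,c_4)$, and $(c_1,c_0)$ have traffic 1. There is no other traffic.

(The value of $LP$) Assigning all clients to $*$ gives an integer solution of cost $v^*$. The feasible region of the linear relaxation has finitely many vertices and does not depend on $\Lambda$. So for large $\Lambda$, an optimal vertex uses nothing forbidden.

Consider such a solution. No allowed arc meets $*$, and $*$ is the only site allowed to both ends of a commodity with positive traffic. These commodities connect all clients. Hence $x_{i*}$ has a common value $1-\lambda$ over all clients $i$. The auxiliary commodities among $c_1,\dots,c_4$ force

$$x_{c_1a^1}=x_{c_2a^2}=x_{c_3a^3}=x_{c_4a^4}=x_{c_1(a-1)^1}\qquad\forall a,$$

so all these values equal $\lambda/\nu$. Commodity $(p,c_2)$ then forces $p$ to put $\lambda/\nu$ on each of its allowed sites other than $*$. Commodity $(c_1,c_0)$ forces $x_{c_0v}=|\psi^{-1}(v)|\lambda/\nu$ for each vertex $v$ of $G'$.

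In a plan for $(p,c_0)$, let $f_a$ be the amount sent from $a^+$ to $\operatorname{head}(a)$. All remaining mass at $a^\pm$ goes to $\operatorname{tail}(a)$. Now $|\psi^{-1}(v)|$ is the outdegree of $v$, increased by one at the sink and decreased by one at the source. So $f$ is a flow of value $\lambda/\nu$ from source to sink in $G'_p$, and its cost is at least $\lambda\operatorname{dist}_p(\ell)/\nu$. The total cost is at least $(1-\lambda)v^*+\lambda v^*$. Thus $LP=OPT=v^*$.

(The bound on $H_\Delta$) Take the vector $x$ above with $\lambda=1$. Set $z=y_e$ on $(e^+,\operatorname{head}(e))$ for each resource $e$. Set $z=\Delta\sum_kt^k$ on all other allowed arcs and $z=0$ on forbidden arcs. This point costs $\ell y$.

Consider a normalized inequality (4). By (5), its right-hand side is at most $\Delta\sum_kt^k$. So the inequality holds if $\beta$ is positive on an allowed arc that is not of the form $(e^+,\operatorname{head}(e))$ with $e\in E$.

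Otherwise, let $b_e$ be the entry of $\beta$ on $(e^+,\operatorname{head}(e))$. The auxiliary commodities have plans of $\beta$-cost zero. Commodity $(p,c_0)$ has a plan of $\beta$-cost $\operatorname{dist}_p(b)/\nu$, in which $f$ follows a shortest path. It also has a plan of $\beta$-cost at most $\Delta/\nu$, which sends the mass at $a^\pm$ to $\psi(a)$ for every $a$. The inequality now follows from (5) and (8). ∎

### 3.3. Small Coefficients

**Proposition 3.** *For all large $n$ and all $\Delta\ge1$, there is an instance with at most $n$ nodes such that $LP=OPT>0$ and $H_\Delta/LP=O(\Delta\log^2n/n)$.*

**Proof.** Let $r=\lceil\log_2n\rceil$ and let $N\le n$ be a multiple of $r$. Let $G$ be a path of $N/r$ steps, each made of $r$ parallel arcs. Take $N$ resources of length 1 and $N$ users of weight 1, so that $v^*=N^2/r$. We can choose $N=\Theta(n/\log n)$ so that Proposition 2 gives at most $n$ nodes.

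Choose the bijections $\pi_p$ independently and uniformly at random. A set $S\subseteq E$ *blocks* $p$ if it contains the images under $\pi_p$ of all arcs of some step. If $|S|\le N/8$, this has probability at most $N8^{-r}\le N^{-2}$. So the probability that some nonempty $S$ with $|S|\le N/8$ blocks at least $2|S|$ users is at most

$$\sum_{s\ge1}N^sN^{2s}N^{-4s}<1.$$

A larger set blocks at most $N<8|S|$ users. We can therefore fix the bijections so that every $S$ blocks at most $8|S|$ users.

We have $\operatorname{dist}_p(b)=0$ unless the support of $b$ blocks $p$. Hence (8) holds with $y_e=8\Delta$ for all $e$, and $\ell y/v^*=8\Delta r/N$. ∎

### 3.4. Large Coefficients

In the next system, each user sees resources of $q+1$ consecutive scales. An inequality can account for the users of only a limited range of scales, but it must then have large coefficients on $q$ further scales.

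**Proposition 4.** *Let $m\ge2$ and $q,L\ge1$ be integers with $m^q\le\Delta$. Put $\theta=\lceil\log_m\Delta\rceil$ and $Z=2(L+q)m^q$. There is an instance with $O(Z\log Z)$ nodes such that $LP=OPT>0$ and*

$$\frac{H_\Delta}{LP}\le\gamma\Big(1+\frac qL\Big),\qquad\text{where }\gamma=1-\frac q{\theta+2}+\frac1m.$$

**Proof.** Let $N=m^q$. The resources are the pairs $(r,v)$ with $1\le r\le L+q$ and $1\le v\le2N$. Resource $(r,v)$ has length $m^r$.

The vertices of $G$ are $0,\dots,N$, with source 0 and sink $N$. For $0\le h\le q$ and $1\le v\le2N$, there is an arc $(h,v)$ from $(i-1)m^h$ to $im^h$, where $i=\lceil v/(2m^h)\rceil$. For fixed $h$, these arcs form a path of $N/m^h$ steps, each made of $2m^h$ parallel arcs.

The edges of the complete graph on $2N$ vertices split into $2N-1$ perfect matchings. So there is a set $\Pi$ of $2N-1$ permutations of $\{1,\dots,2N\}$ such that every unordered pair occurs exactly once as $\{\pi(2i-1),\pi(2i)\}$ with $\pi\in\Pi$.

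The users are the pairs $(s,\pi)$ with $1\le s\le L$ and $\pi\in\Pi$. User $(s,\pi)$ maps arc $(h,v)$ to resource $(s+h,\pi(v))$ and has weight $m^{-s}/(N(2N-1))$. For this user, every path from source to sink has length $Nm^s$. Hence $v^*=L$.

Put $y_{(r,v)}=\gamma m^{-r}/(2N)$, so that $\ell y=\gamma(L+q)$. By Proposition 2, it remains to verify (8). Given $b$, let $B_r$ be the average of $b_{(r,v)}$ over $v$, and let $V_r=m^{-r}B_r$. Let $U_s$ be the total contribution of the users $(s,\pi)$, $\pi\in\Pi$, to the left-hand side of (8). We must prove $\sum_sU_s\le\gamma\sum_rV_r$.

We use three estimates:

$$U_s\le m^{\theta-q-s},\qquad U_s\le V_{s+h}\quad(0\le h\le q),\qquad U_s\le m^sV_s^2.\tag{9}$$

The first comes from the term $\Delta$ in (8). For the second, fix $h$ and choose a uniformly random arc $(h,v)$ in each step. The resulting path has expected length $NB_{s+h}/m^h$.

For the third, take $h=0$ and choose the shorter arc in each step. Numbers $b',b''\in\{0\}\cup[1,\Delta]$ satisfy $\min\{b',b''\}\le b'b''$. Using the Cauchy–Schwarz inequality in the last step, we get

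$$\sum_{\pi\in\Pi}\operatorname{dist}_{(s,\pi)}(b)\le\sum_{v<v'}b_{(s,v)}b_{(s,v')}\le N(2N-1)B_s^2.$$

This proves (9).

If $V_s<m^{-s-1}$, the third estimate gives $U_s\le V_s/m$. Otherwise $m^{-s-2}\le V_s/m$. In both cases,

$$U_s\le V_s/m+(U_s-m^{-s-2})^+.\tag{10}$$

For $\tau>0$, define $C_\tau=\{s:m^{-s-2}<\tau\le U_s\}$ and $C'_\tau=\{r:\tau\le V_r\}$. By the first estimate, $|C_\tau|\le\theta-q+2$. If $C_\tau$ is nonempty, the second estimate shows that $C'_\tau$ contains $C_\tau$ and the $q$ integers following its largest element. Therefore

$$|C_\tau|\le\frac{\theta-q+2}{\theta+2}\,|C'_\tau|.$$

Integrating over $\tau$ gives

$$\sum_s(U_s-m^{-s-2})^+\le\Big(1-\frac q{\theta+2}\Big)\sum_rV_r.$$

Together with (10), this proves (8). ∎

**Theorem 1.** *Let $\rho(n,\Delta)$ be the infimum of $H_\Delta/LP$ over instances with at most $n$ nodes and $LP>0$.*

1. *There are constants $c_1,c_2>0$ such that, for $n\ge2$ and $1\le\Delta\le n$,*
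$$c_1\frac{\Delta}{n\ln n}\le\rho(n,\Delta)\le c_2\frac{\Delta\ln^2n}{n}.$$
2. *If $n\to\infty$, $\Delta\ge n$, and $\ln\ln\Delta=o(\ln n)$, then*
$$\rho(n,\Delta)=1-(1+o(1))\frac{\ln n}{\ln\Delta}.$$

*The same statements hold with $D_\Delta$ or $M_\Delta$ in place of $H_\Delta$, and also if we consider only instances with $LP=OPT$.*

**Proof.** Part 1 follows from Proposition 1 with $u=1$ and $W=2$, and from Proposition 3.

For the lower bound in part 2, take $u=\lceil\ln\Delta\rceil$ and $W=\lfloor\Delta/(nu)\rfloor$. If $W<2$, then $\ln\Delta=(1+o(1))\ln n$ and $\rho\ge0$ suffices. Otherwise $\kappa=1$ and $1+\ln(nW)\ge\ln(\Delta/u)$. Proposition 1 gives

$$1-\rho(n,\Delta)\le\frac1u+\frac{1+\ln n}{\ln(\Delta/u)}=(1+o(1))\frac{\ln n}{\ln\Delta}.$$

For the upper bound, apply Proposition 4 with $m=L=\lceil\ln\Delta\rceil^2$ and $q=\lfloor\log_mn\rfloor-2$. Then $q\le\ln n\le m$ and $Z\le4n/m\le4n/\ln^2n$. So the instance has at most $n$ nodes when $n$ is large. Since $\ln m=o(\ln n)$, we have $q\to\infty$ and $q/(\theta+2)=(1-o(1))\ln n/\ln\Delta$. Both $1/m$ and $q/L$ are $o(\ln n/\ln\Delta)$.

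The last assertion holds because the lower bounds were proved for $D_\Delta$, and the upper bounds for $H_\Delta$ on instances with $LP=OPT$. ∎

**Corollary 1.** *For every fixed real $c\ge1$, $\ \lim_{n\to\infty}\rho(n,\lfloor n^c\rfloor)=1-1/c$.*

## 4. METRIC COSTS

The instances of Section 3 have asymmetric routing costs, and their assignment costs are unrelated to distance. We now exclude both features. Let $O_i$ be the total traffic with origin or destination $i$. We call an instance *metric* if $R$ is symmetric and $F_{ij}\ge O_iR_{ij}$ for all $i,j$. This covers the usual model in which unit costs are proportional to a metric, backbone traffic may be discounted, and opening costs are arbitrary nonnegative numbers.

For $x$ satisfying (1), put

$$A^k(x)=\sum_{j\in I}(R_{o(k)j}x_{o(k)j}+R_{d(k)j}x_{d(k)j}).$$

In a metric instance, $\sum_kt^kA^k(x)\le Fx$. The triangle inequality gives $A^k(x)+T^k(x)\ge R_{o(k)d(k)}$. So if $F_{ij}=O_iR_{ij}$ for all $i,j$, it is optimal to make every node a hub, and

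$$LP=OPT=\sum_{k\in K}t^kR_{o(k)d(k)}.\tag{11}$$

### 4.1. Hub Location Projection

The next proof uses the freedom to take $\alpha\ne\sigma$. Its vectors $\beta$ are rounded and truncated copies of $R$.

**Proposition 5.** *For every metric instance and every $\Delta\ge2$, $\ H_\Delta\ge(1-3/\ln\Delta)\,LP$.*

**Proof.** We may assume $\ln\Delta>3$. Let $(x,z)$ be feasible for $H_\Delta$. For each $k$, choose $i\in\{o(k),d(k)\}$ with $\sum_jR_{ij}x_{ij}\le A^k(x)/2$, and shift $\phi^k$ so that $\phi^k_i=0$. By symmetry, $|\phi^k_j|\le R_{ij}$, so $\sum_j|\phi^k_j|x_{ij}\le A^k(x)/2$. The corresponding sum for the other end of $k$ is larger by at most $T^k(x)$, because $|\phi^k_j|$ and $|\phi^k_l|$ differ by at most $R_{jl}$. Hence

$$\sum_{k\in K}t^k\sum_{j\in I}|\phi^k_j|(x_{o(k)j}+x_{d(k)j})\le Fx+T(x).\tag{12}$$

Let $W=\Delta/2$. For $\delta>0$ and $r\in\mathbb R$, define

$$g_\delta(r)=\int_0^r\mathbf 1[\delta<|s|<W\delta]\,ds.$$

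This function is nondecreasing, has slope at most 1, and takes values in $[-W\delta,W\delta]$. Put

$$\alpha^k_j=g_\delta(\phi^k_j-\delta/2),\qquad\sigma^k_j=g_\delta(\phi^k_j+\delta/2),\qquad\beta_{jl}=\delta\min\{\Delta,\lfloor R_{jl}/\delta\rfloor\}.$$

Then $\alpha^k_j-\sigma^k_l\le\min\{\Delta\delta,(R_{jl}-\delta)^+\}\le\beta_{jl}$. So these vectors define an inequality (4) that has $\beta=0$ or dynamism at most $\Delta$, and $(x,z)$ satisfies it.

We integrate this inequality with respect to $d\delta/\delta$. By (6), the left-hand side gives at most $(1+\ln\Delta)Rz$. For the right-hand side, exchanging the integrals shows that $\int_0^\infty g_\delta(r)\,d\delta/\delta=r\ln W$. Moreover, $|g_\delta(r\pm\delta/2)-g_\delta(r)|$ is at most $\delta/2$ and vanishes for $\delta\ge2|r|$. Its integral is thus at most $|r|$. By (3) and (12),

$$(1+\ln\Delta)Rz\ge(\ln W-1)T(x)-Fx.$$

Adding $(1+\ln\Delta)Fx$ to both sides gives

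$$(1+\ln\Delta)(Fx+Rz)\ge(\ln W-1)(Fx+T(x)).$$

Finally, $(\ln W-1)/(1+\ln\Delta)=1-(2+\ln2)/(1+\ln\Delta)\ge1-3/\ln\Delta$. ∎

The metric of $K_{2,3}$ is a well-known extreme ray of the metric cone (see Avis [2]). We glue scaled copies of it to show that the loss in Proposition 5 has the right order.

**Proposition 6.** *There is a constant $c_0>0$ such that, for every $\Delta\ge2$, some metric instance with $O(\log\Delta)$ nodes has $LP=OPT>0$ and $H_\Delta\le(1-c_0/\ln\Delta)\,LP$.*

**Proof.** Let $L=\lceil\log_2\Delta\rceil+2$. For $s=1,\dots,L$, let $G_s$ be the complete bipartite graph with classes $\{p,q_s\}$ and $\{q_{s-1},r_s,r'_s\}$ and with edges of length $2^s$. Let $R$ be the shortest path metric of their union. For $s\ge2$, the graph $G_s$ meets the union of its predecessors only in $p$ and $q_{s-1}$, which are at distance $2^s$ in both. By induction, $R$ agrees with the metric of each $G_s$.

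Each $G_s$ has 18 directed paths $(j,i,l)$ with two edges. For each such path, add a copy $o$ of $j$ and a copy $d$ of $l$, at distance zero from the originals, and put $t_{od}=4\cdot2^{-s}$. There is no other traffic. Choose $F$ as in (11). Then $LP=OPT=144L$.

Make all original nodes hubs, and set $x_{oj}=x_{oi}=x_{di}=x_{dl}=1/2$ for each commodity. The commodity has one plan on $(j,l),(i,i)$ and another on $(j,i),(i,l)$. Let $\bar z$ be the arc traffic when every commodity uses the average of its two plans. Then $Fx=R\bar z=72L$.

Consider a normalized inequality (4), and put

$$\varepsilon_s=2^{-s}\sum_{(j,i,l)\text{ in }G_s}|\beta_{jl}-\beta_{ji}-\beta_{il}|,\qquad\varepsilon=\sum_{s=1}^L\varepsilon_s.$$

Apply (5), choosing for each commodity the one of its two plans with smaller $\beta$-cost. This shows that the right-hand side of (4) is at most $\beta\bar z-\varepsilon$.

For distinct nodes $j,l$ of a common $G_s$, let $\lambda_{jl}=(\beta_{jl}+\beta_{lj})/R_{jl}$. Each path $(j,i,l)$ of $G_s$ satisfies $|2\lambda_{jl}-\lambda_{ji}-\lambda_{il}|\le\varepsilon_s$.

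On $G_s$, the equations $2\lambda_{jl}=\lambda_{ji}+\lambda_{il}$ have only constant solutions. Indeed, they give $\lambda_{pr}+\lambda_{pr'}=\lambda_{q_sr}+\lambda_{q_sr'}$ for any two nodes $r,r'$ of the larger class, so $\lambda_{pr}=\lambda_{q_sr}$. The paths from $p$ to $q_s$ show that these values equal $\lambda_{pq_s}$, and then so does $\lambda_{rr'}$. This is a fixed linear system. So there is an absolute constant $C\ge1$ such that any two values of $\lambda$ on $G_s$ differ by at most $C\varepsilon_s$. Consecutive graphs share a pair of nodes, so any two values of $\lambda$ differ by at most $C\varepsilon$.

Since $\beta$ is normalized, either $\lambda_{pq_0}=0$, or $\lambda_{pq_0}\ge1/2$ and $\lambda_{pq_L}\le\Delta/2^L\le1/4$. In both cases $\min\lambda\le\frac12\max\lambda$, so $\max\lambda\le2C\varepsilon$. It follows that

$$\beta\bar z\le2C\varepsilon\,R\bar z=144CL\,\varepsilon.$$

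Thus $x$ and $z=(1-1/(144CL))\bar z$ are feasible for $H_\Delta$. Their cost is $(1-1/(288CL))\,LP$. ∎

Propositions 5 and 6 give the following result.

**Theorem 2.** *For $\Delta\ge2$, the infimum of $H_\Delta/LP$ over metric instances of all sizes with $LP>0$ is $1-\Theta(1/\log\Delta)$.*

### 4.2. Comparison with the Multicommodity Projection

Without a limit on the coefficients, the two projections give the same bound. With a fixed limit, they can be arbitrarily far apart. We adapt the expander example of Leighton and Rao [13].

**Proposition 7.** *For all large even $n$, there is a metric instance on $n$ nodes with $M_\Delta/LP=O(\Delta/\log n)$ for every $\Delta\ge1$.*

**Proof.** There is a constant $\eta>0$ such that, for all large even $n$, some cubic graph on $n$ nodes has at least $\eta\min\{|S|,n-|S|\}$ edges leaving each node set $S$ (Bollobás [4]). Let $R$ be its shortest path metric, let all traffic be 1, and let $F_{ij}=O_iR_{ij}$. In a cubic graph, most pairs are at distance $\Omega(\log n)$. So (11) gives $LP=\Omega(n^2\log n)$.

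Make every node a hub. Set $z=2\Delta n/\eta$ on both orientations of each edge and $z=0$ elsewhere. This point costs $6\Delta n^2/\eta$.

Consider a normalized inequality with $\alpha=\sigma$. Delete the $w$ edges on which $\beta$ is positive in at least one direction. Each $\alpha^k$ is constant on every remaining component $S$, and any two of its values differ by at most $\Delta$. So the right-hand side is at most

$$\Delta\sum_S|S|(n-|S|)\le\Delta n\sum_S\min\{|S|,n-|S|\}\le2\Delta nw/\eta\le\beta z.\qquad∎$$

## 5. FACETS WITH LARGE COEFFICIENTS

Let $P_{UH}$ be the convex hull of the feasible points of UHL. The projection inequalities that Labbé and Yaman [11] prove to be facet defining involve one arc. We show that projection inequalities with large coefficients also define facets, without lifting and even for uniform traffic.

An *addition chain* is a finite set $C$ of positive integers that contains 1 and in which every other element is a sum $c=c'+c''$ of two elements, possibly equal. Every finite set of positive integers lies in an addition chain whose size is linear in their total binary length.

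**Theorem 3.** *Let $C$ be an addition chain and let $n\ge3|C|+2$. Suppose that some node $u$ receives positive traffic from every other node. Then some inequality (4) defines a facet of $P_{UH}$ and has $C$ as its set of nonzero arc coefficients.*

**Proof.** (The inequality) Choose two further nodes $v,w$ and let $J=I\setminus\{u,v,w\}$. List the pairs $(c,c)$ and $(c,0)$ for all $c\in C$, and one pair $(c,c')$ for each $c=c'+c''$ in $C\setminus\{1\}$. Give each $j\in J$ a pair $(a_j,b_j)$ from this list, using every pair at least once. Put $a_j=b_j=0$ for $j\notin J$. Then $a_j\ge b_j\ge0$ for all $j$.

Set $\beta_{ju}=a_j$ and $\beta_{jv}=b_j$. For $i\in J$ and $j\in I$, set

$$\alpha^{(i,u)}_j=\min\{a_j-a_i,\ b_j-b_i,\ 0\},\qquad\sigma^{(i,u)}_u=-a_i,\qquad\sigma^{(i,u)}_v=-b_i,$$

$$\alpha^{(i,v)}_j=\min\{b_j-b_i,\ 0\},\qquad\sigma^{(i,v)}_u=\sigma^{(i,v)}_v=-b_i.$$

All other entries are zero. We have $\alpha^k_j-\sigma^k_l\le\beta_{jl}$ for all $k,j,l$, so these vectors define an inequality (4).

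(Tight points) Describe an integer assignment by the map $h$ that sends each node to its hub, and let $z$ satisfy (2) at equality. The point is tight if $\alpha^k_{h(o(k))}-\sigma^k_{h(d(k))}=\beta_{h(o(k))h(d(k))}$ for every $k$. Substitution shows that this holds in the following three families.

(a) One node $i\in J$ is assigned to some $j\in J\cup\{w\}$, and all other nodes of $J\cup\{w\}$ are hubs. Give $u,v,w$ the scores $a_j-a_i$, $b_j-b_i$, and $0$. The pair $(h(u),h(v))$ is one of
$$(u,v),\quad(v,v),\quad(w,v),\quad(u,w),\quad(w,w),$$
where $h(u)$ has least score among $u,v,w$ and $h(v)$ has least score among $v,w$. Such a pair always exists. If $j=i$, all five pairs qualify.

(b) Every node of $J$ is a hub, and neither $u$ nor $v$ is a hub.

(c) No node of $J$ is a hub, $h(u)=u$, and $h(v)\in\{u,v\}$.

The face is therefore nonempty. It is proper because $z$ can be increased freely. Let $\gamma z+\pi x=\pi_0$ hold on the face. We show that this equation is a combination of (4) at equality and the equations in (1).

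(Coefficients of $z$) Increasing $z_{jl}$ shows that $\gamma_{jl}=0$ whenever $\beta_{jl}=0$. Put $\gamma_{jj}=0$.

Suppose that for some $i,j$, family (a) allows two values $l,l'$ of $h(u)$ with the same $h(v)$. Take the alternating sum of the equation over the four tight points with $h(i)\in\{i,j\}$ and $h(u)\in\{l,l'\}$. Only commodities $(i,u)$ and $(u,i)$ can contribute, and the second uses arcs on which $\gamma$ is zero. As $t_{iu}>0$, we obtain $\gamma_{jl}-\gamma_{jl'}=\gamma_{il}-\gamma_{il'}$. For $i\in J$ and $j\in J\cup\{w\}$, this gives three rules:

- If $a_j=a_i$ and $b_j\ge b_i$, take $h(v)=w$ and $\{l,l'\}=\{u,w\}$. Then $\gamma_{ju}=\gamma_{iu}$.
- If $b_j=b_i$ and $a_j\ge a_i$, take $h(v)=v$ and $\{l,l'\}=\{v,w\}$. Then $\gamma_{jv}=\gamma_{iv}$.
- If $a_j-a_i=b_j-b_i\le0$, take $h(v)=v$ and $\{l,l'\}=\{u,v\}$. Then $\gamma_{ju}-\gamma_{jv}=\gamma_{iu}-\gamma_{iv}$.

By the first rule, there is a function $f$ on $C$ with $\gamma_{ju}=f(a_j)$ for all $j\in J$. The third rule with $j=w$ gives $\gamma_{iv}=f(c)$ when $i$ has the pair $(c,c)$. By the second rule, $\gamma_{jv}=f(b_j)$ whenever $b_j>0$. The third rule for the pairs $(c,c')$ and $(c'',0)$ now gives $f(c)=f(c')+f(c'')$. Hence $\gamma=f(1)\beta$.

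(Coefficients of $x$) After subtracting multiples of the known equations, we may assume $\gamma=0$ and $\pi_{ii}=0$ for all $i$. The assignment in which every node is a hub belongs to (a), so $\pi_0=0$.

Family (a) with $j=i$ gives $\pi_{uv}=\pi_{uw}=\pi_{vw}=0$. The rest of (a) gives $\pi_{ij}=0$ for $i\in J$ and $j\in J\cup\{w\}$.

In (b), start with $u$ and $v$ assigned to $w$. Moving one of them gives $\pi_{uj}=\pi_{vj}=0$ for $j\in J$. Assigning $u,v,w$ all to $j$ then gives $\pi_{wj}=0$.

In (c), start with $u,v,w$ as hubs and all of $J$ assigned to $w$. Moving one node gives $\pi_{vu}=0$ and $\pi_{iu}=\pi_{iv}=0$ for $i\in J$. Assigning all of $J$ to $u$ and moving $w$ gives $\pi_{wu}=\pi_{wv}=0$. So $\pi=0$. ∎

**Corollary 2.** *If $n\ge5$ and all traffic is positive, some projection inequality of dynamism $2^{\lfloor(n-5)/3\rfloor}$ defines a facet of $P_{UH}$.*

**Proof.** Take $C=\{1,2,4,\dots,2^{\lfloor(n-5)/3\rfloor}\}$. ∎

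## 6. CONCLUSION

We measured how the strength of the projection inequalities of UHL depends on the size of their arc coefficients. For general costs and fixed $c\ge1$, chains of $n^c$ cut sets per commodity asymptotically retain a fraction $1-1/c$ of the flow bound. In the worst case, all projection inequalities of dynamism $n^c$ together do no better, even when the flow formulation has no integrality gap.

For metric instances, the hub location projection has a worst-case loss of order $1/\log\Delta$ over all sizes. The multicommodity projection can lose almost the whole bound for any fixed $\Delta$. This gives a reason to prefer the hub location projection that the equality of the two linear programming bounds does not show. For positive traffic, an exact description of the UHL polyhedron requires exponentially large coefficients.

We have not determined the logarithmic factors in part 1 of Theorem 1 or the best constant in Theorem 2. The worst case for symmetric routing costs with unrestricted nonnegative assignment costs also remains open.
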